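# Learning Software Constraints over Arbitrary Documentation: A Polynomial–Exponential Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A software repository has many documented constraints and a few undocumented ones, which must be discovered by attempting installations. We study how the number of attempts depends on the documentation. For every known dependency graph, we show that this number is polynomially equivalent to the 2-dimension of the dependency order. We then classify all finite constraint languages in which documentation can be written. If the language has *few subpowers*, then learning any fixed number of hidden constraints is, in every repository, only polynomially harder than testing all interactions of one fixed size. For every other language the gap is exponential: there are repositories in which $k$ hidden constraints can be learned with $O(\log n)$ attempts, while $O(k)$ of them require $\Omega(n/\log n)$. Optional dependencies, left open by Ben Basat, Goldstein and Segall, fall on the exponential side.

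## 1 Introduction

An installation may satisfy every declared requirement and still fail. A package may be defective, may need another package without saying so, or may clash with one that its vendor never tested. An administrator can locate such faults by trying installations, but each attempt is expensive.

Ben Basat, Goldstein and Segall [3] formalized this task and asked in which scenarios a logarithmic number of attempts suffices. They showed that the documentation is itself an obstacle. Attempts must respect it, and a chain of known dependencies can force linearly many attempts for one hidden constraint. Their algorithms for hidden dependencies and conflicts therefore either count every downstream consequence of a defect or conflict, or bound the total number of dependencies. This leaves open the natural case of a large documented repository with few hidden faults. They also left open the effect of *optional dependencies*, in which a package needs one of several alternatives.

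In this paper the documentation is arbitrary. We compare learning with a simpler task, testing every interaction of a few packages that the documentation allows. Learning is at least as hard, since any untested interaction could hide a fault. It may be much harder, since faults mask one another. We determine exactly when the gap is polynomial.

### 1.1 Contributions

Each of $n$ packages is in one of $q$ states, such as absent or installed in a given version. The documentation is written in a finite constraint language $\Gamma$, and $R$ is the set of installations that it allows.

Let $\tau_t(R)$ be the least number of allowed installations that exhibit every allowed combination of states of at most $t$ packages. Let $Q_{k,w}(R)$ be the number of adaptive attempts needed to learn $k$ hidden faults, each involving at most $w$ packages. The superscripts "na" and "rand" denote the non-adaptive and randomized versions. A language has *few subpowers* if it has a cube polymorphism (Section 2.2).

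**Theorem 1.** *Let $\Gamma$ be a finite constraint language.*

*(a) Suppose that $\Gamma$ has a $(\sigma+1)$-cube polymorphism, where $\sigma\ge2$. Let $k\ge1$, $w\ge\sigma$ and $t=k+w$. Every $\Gamma$-repository $R$ satisfies*
$$\tau_\sigma(R)\le Q_{k,w}(R)\le Q^{\rm na}_{k,w}(R)\le\tau_t(R)\le C\,\tau_\sigma(R)^{\binom t\sigma+qt+1},$$
*where $C$ depends only on $\Gamma$ and $t$.*

*(b) Suppose that $\Gamma$ has no cube polymorphism. For all $k,w\ge1$ there are $k'=O_q(k+w)$ and arbitrarily large $\Gamma$-repositories with*
$$Q^{\rm na}_{k,w}(R)\le\tau_{k+w}(R)=O(\log n)\qquad\text{and}\qquad Q^{\rm rand}_{k',1}(R)=\Omega(n/\log n).$$

Part (a) holds repository by repository and does not involve $n$. Its attempts can be generated in randomized polynomial time from any test suite of strength $\sigma$. An exponent of order $t^\sigma$ is necessary for every language without a $\sigma$-cube polymorphism. The exponential gap in part (b) is the largest possible, since every repository satisfies $\tau_t\le2^{O(\tau_2)}$.

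We also prove sharper results in the original model. Over a known dependency order $P$, the cost of learning $k$ hidden defects, dependencies and conflicts lies between $\dim_2(P)$ and $O(\dim_2(P)^{k^2/4+O(k)})$, and the constant $1/4$ is optimal. With optional dependencies, five more hidden constraints can raise the cost from $O(\log n)$ to $\Omega(n/\log n)$.

## 2 Preliminaries

Fix a set $A$ of $q\ge2$ states. For $B\subseteq A^I$, we write $B|_J$ for the projection onto $J\subseteq I$ and $B_i$ for the projection onto coordinate $i$. Implicit constants may depend on $\Gamma$ and on the fixed parameters $k,w,s,t,\ell$, but not on the repository.

### 2.1 Learning Algorithms

An algorithm submits installations and is told only whether each one works. An *adaptive* algorithm may use earlier answers, while a *non-adaptive* one fixes all attempts in advance. A *randomized* algorithm is adaptive and errs with probability at most $1/3$. Cost is the worst-case number of attempts.

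### 2.2 Polymorphisms and Few Subpowers

A *language* $\Gamma$ is a finite set of relations on $A$. A *polymorphism* is an operation on $A$ which, applied coordinatewise, preserves every relation of $\Gamma$.

An operation $g$ is an *$r$-cube operation* if there is an $r$-row matrix over the variables $x,y$, with an $x$ in every column, such that $g$ applied to each row is identically $y$. Dependencies and conflicts are preserved by majority, which is a 3-cube operation. Linear equations are preserved by the 2-cube operation $x-y+z$. Languages with few subpowers can mix these two behaviors [4].

**Fact 1** [5, 15]. A nonempty relation preserved by all polymorphisms of $\Gamma$ is definable by an existentially quantified conjunction of $\Gamma$-constraints and equalities.

**Fact 2** [4, 20]; see [7, Theorem 2.1]. A language has a $(\sigma+1)$-cube polymorphism if and only if it has a polymorphism $\Pi$ of arity $\sigma+4$ satisfying
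$$\Pi(x,x,y;\,z,y,\dots,y)=y,\qquad \Pi(y,x,x;\,y,\dots,y,z,y,\dots,y)=y. \tag{1}$$
In the second identity, $z$ may occupy any of the positions $2,\dots,\sigma+1$ after the semicolon. An algebra with such an operation generates a congruence modular variety.

**Fact 3** [18]. Fix an operation satisfying (1) on a finite set. Satisfiability of systems of constraints preserved by it is decidable in polynomial time.

**Fact 4** (Day [12], Barto [2]). Suppose that a finite language has 4-ary polymorphisms $m_0,\dots,m_r$ such that

- $m_0$ is the first projection and $m_r$ is the last projection;
- $m_i(x,y,y,x)=x$ for all $i$;
- $m_i(x,x,u,u)=m_{i+1}(x,x,u,u)$ for even $i$;
- $m_i(x,y,y,u)=m_{i+1}(x,y,y,u)$ for odd $i$.

Then it has a cube polymorphism.

### 2.3 Congruences and Minimal Sets

We use standard algebraic terminology [8]. An algebra is *idempotent* if its operations satisfy $g(x,\dots,x)=x$. Its congruence classes are then subalgebras. A *Mal'tsev operation* satisfies $d(x,y,y)=d(y,y,x)=x$. In an algebra with such an operation, congruences satisfy $\alpha\vee\beta=\alpha\circ\beta$.

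A *polynomial* of $B$ is a term in which some variables are replaced by elements of $B$. If $B$ is a subalgebra of $A^I$, a polynomial $f$ acts coordinatewise on all of $A^I$. We write $f_i$ for its action in coordinate $i$.

**Fact 5** (Hobby and McKenzie [17, Theorems 2.8, 2.11, 8.5 and Lemmas 4.17, 4.20]). Let $B$ be a finite algebra in a congruence modular variety, and let the congruence $\beta$ cover $\alpha$. There is a unary polynomial $e$ with $e\circ e=e$ whose image $U$ has the following properties.

1. For each $(x,x')\in\beta\setminus\alpha$, some unary polynomial $f$ satisfies $f(B)\subseteq U$ and $(f(x),f(x'))\notin\alpha$.
2. Either $|U|=2$, or some ternary polynomial of $B$ restricts to a Mal'tsev operation on $U$.

## 3 Model

### 3.1 Basic Terminology

An *installation* is a tuple in $A^n$. A *$\Gamma$-repository* is a satisfiable conjunction of $\Gamma$-constraints on the $n$ packages. We identify it with its set $R$ of *valid* installations.

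A *pattern* of width $t\ge1$ assigns states to $t$ packages. It is *feasible* if some valid installation matches it. Two patterns are *exclusive* if no valid installation matches both.

A *$t$-suite* is a subset of $R$ that matches every feasible pattern of width at most $t$, so $\tau_t(R)$ is the least size of a $t$-suite. Let $\rho_t(R)$ be the least $\rho$ such that some distribution on $R$ matches each of these patterns with probability at least $1/\rho$. If $h$ of them are pairwise exclusive, then $\rho_t\ge h$.

| Symbol | Meaning |
|---|---|
| $n$, $q$ | Numbers of packages and of states |
| $\Gamma$, $R$ | Documentation language, set of valid installations |
| $k$, $w$ | Bounds on the number and width of hidden faults |
| $\tau_t$, $\rho_t$ | Least size of a $t$-suite, and its fractional version |
| $Q_{k,w}$ | Number of attempts needed for Full Learning |

*Table 1. Notation.*

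**Lemma 1.** *Let $n'=\min\{n,q^{\tau_2}\}$. Then $\rho_t\le\tau_t\le1+t\rho_t\ln(qn')$ and $\tau_t\le(qn')^t$.*

*Proof.* The uniform distribution on a suite gives $\rho_t\le\tau_t$.

Two packages that have equal states throughout a 2-suite have equal states throughout $R$. Deleting such duplicates changes neither $\tau_t$ nor $\rho_t$, and leaves at most $n'$ packages. There are then at most $(qn')^t$ patterns to match. More than $t\rho_t\ln(qn')$ independent samples from an optimal distribution miss any one of them with probability less than $(qn')^{-t}$. A union bound finishes the proof. ∎

### 3.2 Learning Objectives and Problem Definitions

A *fault* is a hidden pattern. An installation *works* if it is valid and matches no fault. For $A=\{0,1\}$, the hidden constraints of [3] are faults:

- a defect of $p$ is the pattern $p=1$;
- a dependency of $p$ on $p'$ is the pattern $(p,p')=(1,0)$;
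- a conflict is the pattern $(p,p')=(1,1)$.

We count each fault once, however many packages it affects through the documentation.

**Full Learning** asks for the set of working installations, given $R$ and the promise that there are at most $k$ faults, each of width at most $w$. This set contains everything that attempts can reveal. In particular, it determines a largest working installation, so our upper bounds also apply to the **Maximal Sub-repository** problem of [3].

**Lemma 2.** *Let $k\ge1$.*

1. $\tau_w(R)\le Q_{k,w}(R)\le Q^{\rm na}_{k,w}(R)\le\tau_{k+w}(R)$.
2. $Q^{\rm rand}_{qt,1}(R)\ge\rho_t(R)/3$.
3. *Let $A=\{0,1\}$, and add an unconstrained package $z$ to $R$. A randomized algorithm that learns up to $t$ hidden defects, dependencies and conflicts needs at least $\rho_t(R)/3$ attempts.*

*Proof.* Invalid attempts reveal nothing, so assume that none are made.

For the lower bound in part 1, run the learner with no faults. If its attempts miss a feasible pattern of width at most $w$, that pattern could be a fault.

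For the upper bound, suppose that $x$ works under a fault set $H$ but not under $H'$. Restrict $x$ to the packages of one fault of $H'$ that it matches, together with one package of disagreement for each fault of $H$. This is a feasible pattern of width at most $k+w$. Every valid installation matching it distinguishes $H$ from $H'$.

For the other parts, we define a fault set $H_0$, and a fault set $H_c$ for each feasible pattern $c$ of $R$ of width at most $t$.

- In part 2, $H_0$ forbids every state of one package. The set $H_c$ forbids, for each package of $c$, every state other than the one in $c$.
- In part 3, $H_0$ makes $z$ defective. The set $H_c$ makes $z$ depend on the packages that $c$ includes and conflict with those that it excludes.

In both cases the working sets of $H_0$ and $H_c$ differ, but only on installations matching $c$. So, when run against $H_0$, the learner must match $c$ with probability at least $1/3$. Pad its run to exactly $Q$ attempts and choose one uniformly. The result matches each $c$ with probability at least $1/(3Q)$. ∎

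## 4 Learning over an Arbitrary Known Dependency Graph

We begin with the model of [3]. The known dependencies define a partial order $P$ on $n\ge2$ packages, where $p'\le p$ means that $p$ needs $p'$. The valid installations are the down-sets of $P$.

The *2-dimension* $\dim_2(P)$ is the least $D$ such that $P$ embeds in $\{0,1\}^D$ [24]. Equivalently, it is the least size of a *separating family* of down-sets: whenever $p'\not\le p$, some member contains $p$ but not $p'$. We first give the lower bounds.

**Theorem 2.** *For every $P$, a deterministic adaptive algorithm needs at least $\dim_2(P)$ attempts, even when at most one dependency is hidden. For every $k\ge2$, there are orders of arbitrarily large 2-dimension $D$ on which learning $k$ hidden defects, dependencies and conflicts requires $\Omega(D^{\lfloor k^2/4\rfloor})$ attempts, even with randomization.*

*Proof.* Run the algorithm with no faults. Suppose that $p'\not\le p$ and no attempted down-set contains $p$ without $p'$. Then a hidden dependency of $p$ on $p'$ is consistent with the answers. Hence the attempts contain a separating family.

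For the second claim, put $i=\lfloor k/2\rfloor$ and $j=\lceil k/2\rceil$. Order the $i\times j$ matrices over $\{0,\dots,h\}$ entrywise. For a matrix $\phi$ with entries below $h$, define packages as follows:

- $p_r^\phi$ agrees with $\phi$ in row $r$ and equals $h$ elsewhere;
- $\bar p_s^\phi$ agrees with $\phi+1$ in column $s$ and equals $0$ elsewhere.

Then $\bar p_s^\phi\le p_r^\psi$ if and only if $\phi_{rs}<\psi_{rs}$. Consider the width-$k$ pattern that includes all $p_r^\phi$ and excludes all $\bar p_s^\phi$. The down-set generated by the $p_r^\phi$ matches it, and distinct matrices give exclusive patterns. Thus $\rho_k\ge h^{ij}$.

Add an isolated package $z$ and apply Lemma 2(3). The $ijh$ down-sets $\{x:x_{rs}\le v\}$ with $v<h$, together with $\{z\}$ and its complement, are separating. So $D\le ijh+2$. The order contains a chain of $h+1$ elements, so $D\ge h$. ∎

**Theorem 3.** *For every $P$, there is a non-adaptive algorithm that learns $k$ hidden defects, dependencies and conflicts using at most $(k+3)\dim_2(P)^{\lfloor(k+2)^2/4\rfloor}$ attempts.*

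*Proof.* Take a separating family of size $D=\dim_2(P)$, and let $t=k+2$. Suppose that a feasible pattern of width at most $t$ includes the packages of $X$ and excludes those of $Y$. If $X$ or $Y$ is empty, then $\emptyset$ or $P$ matches it.

Otherwise, for $p\in X$ and $p'\in Y$, choose a member $I_{p,p'}$ containing $p$ but not $p'$. The down-set $\bigcup_{p\in X}\bigcap_{p'\in Y}I_{p,p'}$ matches the pattern. Allowing repetitions, the number of down-sets used is at most
$$2+\sum_{i=1}^{t-1}D^{i(t-i)}\le(t+1)D^{\lfloor t^2/4\rfloor}.$$
Now apply Lemma 2(1). ∎

For fixed $k$, a family of dependency graphs is therefore learnable with polylogarithmically many deterministic attempts if and only if its 2-dimension is polylogarithmic.

For example, suppose that each package has at most $\Delta\ge1$ direct or indirect prerequisites. As in [14], mark each package with probability $1/(\Delta+2)$, and remove the marked packages and their dependents. This separates any given pair $p'\not\le p$ with probability $\Omega(1/\Delta)$. Hence $\dim_2(P)=O(\Delta\log n)$, however many dependents a package has.

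## 5 Learning when the Language Has Few Subpowers

In the previous section, every test was a bounded combination of tests from a smaller suite. That method fails in general. For instance, the even-weight vectors of length $s+1$ form an $s$-suite of $\{0,1\}^{s+1}$, but the operation $x-y+z$ never produces an odd-weight vector from them. We will need a random process that leaves the subalgebra generated so far. First we show which exponent one can hope for.

### 5.1 Lower Bounds

A *grounded set* is a finite set $F$ with distinct elements $a,b$ and a map $f\mapsto\hat f$ satisfying $\hat{\hat f}=\hat f$ and $\hat a=\hat b=a$. We call $\hat f$ the *ground* of $f$. *Resetting* an entry replaces it by its ground.

Our main example is the set $F_\Gamma\subseteq A^{A^2}$ of binary polymorphisms of $\Gamma$, with $a(x,y)=x$, $b(x,y)=y$ and $\hat f(x,y)=f(x,x)$. Polymorphisms act on $F_\Gamma$ by composition, and resetting commutes with this action.

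**Lemma 3.** *Fix finitely many relations on $F_\Gamma$, of arity at most $r$, that are preserved by all polymorphisms. Let $R_0$ be the solution set of a satisfiable system of these relations. There is a $\Gamma$-repository $R$, of size linear in that of the system, with*
$$\rho_s(R)=O(\rho_{rs}(R_0))\qquad\text{and}\qquad\rho_{q^2t}(R)\ge\rho_t(R_0).$$

*Proof.* Represent each variable by $q^2$ packages. By Fact 1, express each constraint, and each condition of membership in $F_\Gamma$, by a gadget of bounded size with its own auxiliary packages. Projecting away the auxiliary packages gives the second inequality.

For the first, sample from $R_0$ and complete each gadget uniformly and independently. Fix a solution and $s$ of its packages. These involve at most $s$ gadgets and at most $rs$ original variables. If the sample agrees with the solution on those variables, then it agrees on those gadgets with probability $\Omega(1)$.

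Finally, eliminate equality constraints by merging packages. This only deletes duplicates, so it changes no $\rho_s$. ∎

**Lemma 4.** *Let $F$ be grounded and let $t\ge\sigma\ge2$. Let $N\subseteq M\subseteq F^\sigma$ be symmetric relations such that*

- *$M$ contains $\{a,b\}^\sigma$, and the only tuple of $\{a,b\}^\sigma$ outside $N$ is $(b,\dots,b)$;*
- *the entries of any tuple in $M$ have a common ground, and resetting one or more of them gives a tuple in $N$.*

*For every $h$ there is a system of $M$- and $N$-constraints, of size polynomial in $h$, with $\rho_t\ge h^{\binom t\sigma}$ and with $\rho_s=O(h^{\binom s\sigma})$ for every fixed $s$.*

*Proof.* The variables are the pairs $(i,\phi)$, where $i\in[t]$ and $\phi:\binom{[t]}\sigma\to[h]$. Impose $M$ on all $\sigma$-tuples of variables, with repetitions allowed. For each $\sigma$-set $J=\{i_1,\dots,i_\sigma\}$, impose $N$ on $(i_1,\phi_1),\dots,(i_\sigma,\phi_\sigma)$ unless $\phi_1(J)=\dots=\phi_\sigma(J)$.

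For each $\phi$, consider the pattern assigning $b$ to $(1,\phi),\dots,(t,\phi)$. Assigning $a$ elsewhere shows that it is feasible. If $\phi(J)\ne\psi(J)$, an $N$-constraint on $J$ that uses both $\phi$ and $\psi$ makes the two patterns exclusive. This proves the lower bound.

For the upper bound, suppose that a solution gives the values $f_1,\dots,f_s$ to distinct variables $v_l=(i_l,\phi_l)$. All its values have one ground $o$. Call a $\sigma$-set $L\subseteq[s]$ *critical* if $J_L=\{i_l:l\in L\}$ has size $\sigma$ and $(f_l)_{l\in L}\notin N$. For critical $L$, the numbers $\phi_l(J_L)$ with $l\in L$ must have a common value $z_L$. The *description* of the pattern consists of $o$ and all $i_l$, $f_l$ and $z_L$. There are $O(h^{\binom s\sigma})$ descriptions.

Choose uniformly among the descriptions of feasible patterns, and color the variables independently and uniformly from $[s]$. A variable $(i,\phi)$ of color $l$ is *active* if $i=i_l$ and $\phi(J_L)=z_L$ for every critical $L$ containing $l$. Give it the value $f_l$ if it is active, and $o$ otherwise.

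This assignment is a solution. Every $\sigma$-tuple over $\{f_1,\dots,f_s\}$ lies in $M$. So all $M$-constraints hold, and every tuple with an inactive variable lies in $N$. If all variables of an $N$-constraint are active, their colors are distinct and form a set $L$. Were $L$ critical, their functions would agree at $J_L$, and the constraint would not have been imposed. Hence this constraint holds too.

The assignment matches the given pattern whenever its description is chosen and each $v_l$ receives color $l$. This has probability $\Omega(h^{-\binom s\sigma})$. ∎

**Theorem 4.** *Let $t\ge\sigma\ge2$, and let $h\ge2$ be arbitrary.*

1. *The language of conflicts among $\sigma$ packages has a $(\sigma+1)$-cube polymorphism. It has repositories with $\rho_{\sigma-1}=O(1)$, $\rho_\sigma=O(h)$ and $\rho_t\ge h^{\binom t\sigma}$.*
2. *Every language without a $\sigma$-cube polymorphism has repositories with $\rho_{q^2t}\ge h^{\binom t\sigma}$ and with $\tau_s=O(h^{\binom{\sigma s}\sigma}\log h)$ for every fixed $s$.*

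*Proof.* For part 1, the polymorphism outputs 1 when at least $\sigma$ of its $\sigma+1$ inputs are 1. Apply Lemma 4 with $a=0$, $b=1$, $M=\{0,1\}^\sigma$ and $N=M\setminus\{(1,\dots,1)\}$.

For part 2, take $F=F_\Gamma$. Let $M$ and $N$ be the closures under polymorphisms of $\{a,b\}^\sigma$ and of $\{a,b\}^\sigma\setminus\{(b,\dots,b)\}$. A polymorphism placing $(b,\dots,b)$ in $N$ would be a $\sigma$-cube operation. The second condition of Lemma 4 holds for the generators of $M$, and so for all of $M$. Apply Lemmas 4, 3 and 1. ∎

### 5.2 A Non-Adaptive Algorithm

Fix $\sigma\ge2$ and a polymorphism $\Pi$ satisfying (1). Unless stated otherwise, terms and subalgebras now refer to the idempotent algebra $(A,\Pi)$.

We use two lemmas. The first samples well in the presence of a Mal'tsev operation. The second shows that if a subalgebra contains all small pieces of a pattern but not the whole pattern, then this failure is visible on a part of the repository that has such an operation.

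**Lemma 5.** *Let $S$ be a nonempty subalgebra of a finite product of idempotent algebras, each of size at most $q$. Suppose that one basic operation is Mal'tsev. Some distribution on $S$ matches every feasible pattern of width $t$ with probability at least $q^{-t(q-1)}$.*

*Proof.* We shrink $S$ in rounds. For each $i$ with $|S_i|>1$, choose a maximal proper congruence of $S_i$. Its preimage $\eta_i$ is a maximal proper congruence of $S$. Put $\theta=\bigcap_i\eta_i$, and replace $S$ by a uniformly random $\theta$-class. Every nontrivial projection shrinks, so one tuple remains after at most $q-1$ rounds.

Let $\lambda$ be any congruence of $S$. Either $\lambda\subseteq\eta_i$, or $\lambda\circ\eta_i$ is the full relation and every $\lambda$-class meets every $\eta_i$-class. In both cases, intersecting with $\eta_i$ splits all $\lambda$-classes into the same number of parts. Apply this to the $\eta_i$ one at a time. It follows that if $\lambda\supseteq\theta$, then all $\lambda$-classes contain equally many $\theta$-classes.

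Now let $x\in S$ match a pattern of width $t$, and let $\kappa$ be the kernel of the projection onto its packages. The congruence $\lambda=\kappa\circ\theta$ has at most $q^t$ classes. So the chosen $\theta$-class lies in the $\lambda$-class of $x$ with probability at least $q^{-t}$. In that event it contains a tuple that is $\kappa$-related to $x$, and the pattern remains feasible. Multiply over the rounds. ∎

**Lemma 6.** *Let $B$ be a subalgebra of $A^I$, with $I$ finite. Let $c\in A^I\setminus B$ satisfy $c|_J\in B|_J$ whenever $|J|\le\sigma$. There are $I'\subseteq I$, unary polynomials $e,f$ of $B$, and a ternary polynomial $d$ of $B$ such that $f(c)|_{I'}\notin B|_{I'}$ and, for each $i\in I'$:*

- *$e_i$ is the identity on $U_i=e_i(B_i)$;*
- *$f_i(c_i)\in U_i$;*
- *$d_i$ restricts to a Mal'tsev operation on $U_i$.*

*Proof.* Choose a minimal $I'$ with $c|_{I'}\notin B|_{I'}$. Polynomials of $B|_{I'}$ lift to polynomials of $B$, so we may assume that $I=I'=[m]$. Then $m\ge\sigma+1\ge3$. By minimality, for each $j$ there is $c^j\in B$ that differs from $c$ only in coordinate $j$.

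*Step 1: a congruence separating $c_1$ from $c^1_1$.* Let $B^+$ be maximal among the subalgebras of $\prod_iB_i$ that contain $B$ and omit $c$. Write tuples as $(u,v)$, where $u$ is the first coordinate. Following Kearnes and Szendrei [20], we claim that
$$(u',v'),\ (u',v),\ (u,v)\in B^+\quad\Longrightarrow\quad(u,v')\in B^+. \tag{2}$$

Suppose not. By maximality, some unary polynomial with parameters in $B^+$ maps $(u,v')$ to $c$. Applying it to all four tuples, we may assume that $(u,v')=c$. Then
$$\Pi\big((u',v'),(u',v),(u,v);\,c^1,\dots,c^{\sigma+1}\big)=c,$$
by the first identity of (1) in coordinate 1 and the second identity in all other coordinates. This contradicts $c\notin B^+$ and proves (2).

Define $u\mathrel\theta u'$ if $(u,v),(u',v)\in B^+$ for some $v$. By (2), related elements have exactly the same partners $v$. Thus $\theta$ is an equivalence relation on $B_1$. It is preserved by $\Pi$, so it is a congruence. Since $c^1\in B^+$ and $c\notin B^+$, we have $(c^1_1,c_1)\notin\theta$.

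*Step 2: moving into a minimal set.* Let $\theta^*$ be the preimage of $\theta$ in $B$. As $c^2_1=c_1$, it omits the pair $(c^1,c^2)$. Let $\alpha\supseteq\theta^*$ be a maximal congruence omitting this pair, and let $\beta$ be generated by $\alpha$ and the pair. Then $\beta$ covers $\alpha$.

Facts 2 and 5 give polynomials $e,f$ such that $e$ is the identity on $U=e(B)$, $f(B)\subseteq U$, and $(f(c^1),f(c^2))\notin\alpha$. The tuples $f(c^1)$ and $f(c)$ agree outside coordinate 1, and their first coordinates are not $\theta$-related. Since $f(c^1)\in B$, it follows that $f(c)\notin B$.

*Step 3: the minimal set is Mal'tsev.* Each $f(c^j)$ lies in $U$ and agrees with $f(c)$ outside coordinate $j$. It must differ in coordinate $j$, because $f(c)\notin B$. Hence $f(c^1),\dots,f(c^m)$ are distinct and $|U|\ge3$.

By Fact 5, some polynomial $d$ restricts to a Mal'tsev operation on $U$. Projecting to coordinate $i$, and using $c_i\in B_i$, gives the three listed properties. ∎

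The algorithm does not know which pattern it is meant to match. However, Lemma 6 needs only one of boundedly many terms, so the algorithm can guess it. Let $\nu_1$ and $\nu_\sigma$ be distributions attaining $\rho_1(R)$ and $\rho_\sigma(R)$. All random choices below are independent.

> **Algorithm 1. Generating one installation attempt**
>
> 1. Let $Y$ be a list of $\binom t\sigma$ samples from $\nu_\sigma$ and $qt$ samples from $\nu_1$.
> 2. Repeat $q^t$ times:
>    - (a) Choose uniformly random term operations of arities $1+|Y|$ and $3+|Y|$. Substitute $Y$ for their last $|Y|$ arguments, obtaining polynomials $e$ and $d$ of $R$.
>    - (b) Replace $e$ by its $q!$-th iterate, and put $U_i=e_i(R_i)$ for all $i$.
>    - (c) Let $J$ be the set of $i$ for which $d_i$ restricts to a Mal'tsev operation on $U_i$.
>    - (d) Sample from $S=e(R)|_J$ using Lemma 5. Extend the sample to a member of $R$, and append it to $Y$.
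> 3. Return $g(Y)$, where $g$ is a uniformly random $|Y|$-ary term operation.

Step 2(d) is well defined. After step 2(b) we have $e\circ e=e$, so $e(R)=R\cap\prod_iU_i$. This set is closed under $e\circ\Pi$ and $e\circ d$. Hence $S$ is a subalgebra of the product of the idempotent algebras $(U_i,d_i,e_i\circ\Pi)$ over $i\in J$.

**Theorem 5.** *Let $\Gamma$ have a $(\sigma+1)$-cube polymorphism, and let $t\ge\sigma\ge2$. Every $\Gamma$-repository satisfies*
$$\rho_t(R)=O\Big(\rho_\sigma(R)^{\binom t\sigma}\,\rho_1(R)^{qt}\Big).$$
*Given samples from $\nu_1$ and $\nu_\sigma$, Algorithm 1 runs in polynomial time.*

*Proof.* Fix a feasible pattern $c$ on a set $I$ of at most $t$ packages. Throughout the run, let $B$ be the subalgebra of $A^I$ generated by the restrictions of the members of $Y$.

Assign one sample from $\nu_\sigma$ to each restriction of $c$ to $\min\{\sigma,|I|\}$ packages. Assign one sample from $\nu_1$ to each feasible pattern of width 1 on $I$. With probability at least $\rho_\sigma^{-\binom t\sigma}\rho_1^{-qt}$, every such sample matches its assigned pattern. Condition on this event. From then on, $B_i=R_i$ for all $i\in I$, and every restriction of $c$ to at most $\sigma$ packages extends to a member of $B$.

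Consider an iteration that starts with $c\notin B$. Take $I',e,f,d$ from Lemma 6. Their parameters are generated by $Y$, so each polynomial is a term with $Y$ substituted. The length of $Y$ is bounded, and hence so is the number of term operations to choose from. Step 2(a) therefore selects these $e$ and $d$ with probability $\Omega(1)$.

Suppose that it does. Step 2(b) does not change $e_i$ on $R_i$ for $i\in I'$, and so $I'\subseteq J$. If $x\in R$ matches $c$, then $e(f(x))$ matches $f(c)|_{I'}$. This pattern is thus feasible in $S$, and step 2(d) matches it with probability at least $q^{-t(q-1)}$. It does not lie in $B|_{I'}$, so $B$ then grows strictly.

We have shown that, whatever happened earlier, an iteration with $c\notin B$ enlarges $B$ with probability $\Omega(1)$. Since $|B|\le q^t$, the loop ends with $c\in B$ with probability $\Omega(1)$. Some term operation then maps $Y$ to an installation matching $c$, and step 3 selects it with probability $\Omega(1)$. This proves the bound.

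We turn to the running time. In Lemma 5, a uniform $\theta$-class can be sampled by choosing, for each $i$ in turn, a uniform $\eta_i$-class among those consistent with the earlier choices. This follows from the equal splitting shown there, starting from the full relation. So step 2(d) needs only polynomially many questions of one kind: is there $x\in R$ with $x_i\in V_i$ for all $i$, where $V_i\subseteq U_i$ is closed under $e_i\circ\Pi$?

Each $e_i\circ\Pi$ satisfies (1) on $U_i$. These operations jointly preserve every documented constraint, because all members of $Y$ satisfy it. Form the direct product of all algebras on nonempty subsets of $A$ with one operation satisfying (1). This is a fixed finite algebra. Let each package $i$ range over it, with its constraints reading only the factor $(U_i,e_i\circ\Pi)$. Fact 3 now answers the question in polynomial time. Fact 3 also computes the sets $R_i$ directly. ∎

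*Proof of Theorem 1(a).* The first three inequalities follow from Lemma 2(1). Lemma 1 gives $\tau_t=O(\rho_t\tau_2)$. Apply Theorem 5, noting that $\rho_1$, $\rho_\sigma$ and $\tau_2$ are all at most $\tau_\sigma$. ∎

The same analysis applies when $\nu_1$ and $\nu_\sigma$ are uniform on a given $\sigma$-suite $T$. Then $O(|T|^{\binom t\sigma+qt+1})$ runs of Algorithm 1 produce a $t$-suite with high probability. If $\rho_\sigma$ is bounded, Theorem 5 and Lemma 1 give $O(\log n)$ attempts for all fixed $k$ and $w$. By Theorem 4(1), the exponent $\binom t\sigma$ in Theorem 5 cannot be lowered.

## 6 Learning with Optional Dependencies and All Remaining Languages

If $p$ needs $p'$ or $r$, then removing $r$ switches on a dependency of $p$ on $p'$. We show that such switches cause an exponential gap, and then that every language without few subpowers can simulate them.

**Definition 1.** A ternary relation $E$ on a grounded set is a *switch* if:

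- **(S1)** The entries of each tuple of $E$ have a common ground, and $(o,f,f')\in E$ whenever $f$ and $f'$ have ground $o$.
- **(S2)** $(b,a,a)\in E$ and $(b,b,b)\in E$.
- **(S3)** There is no sequence $a=f_0,\dots,f_r=b$ with $(b,f_{j-1},f_j)\in E$ for all $j$.

**Lemma 7.** *Let $E$ be a switch and fix $\ell\ge2$. For every $h\ge1$ there is a system of $E$-constraints of size $O(h2^h)$ with $\rho_{\ell-1}=O(1)$ and $\rho_{\ell+2}\ge2^h$.*

*Proof.* Take two *terminals* $T_a,T_b$ and $h$ *wires* $v_1,\dots,v_h$. For every word $z\in\{a,b\}^h$, take a *block* of control variables $y_{z,1},\dots,y_{z,\ell}$.

For every $z$ and $j\in[h]$, add a directed path with $\ell$ edges and new interior variables. It runs from $T_a$ to $v_j$ if $z_j=a$, and from $v_j$ to $T_b$ if $z_j=b$. On its $i$-th edge $(u,u')$, impose $E(y_{z,i},u,u')$. Finally, impose the *side constraint* $E(y,v,v)$ for every control $y$ and every wire or terminal $v$.

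Let $c_z$ be the pattern that sets $T_a=a$, $T_b=b$, and all controls of block $z$ to $b$. To extend it to a solution, give the value $z_j$ to $v_j$ and to the interior of path $(z,j)$, and give $a$ to all remaining variables. The constraints hold by (S1) and (S2). If $z_j=a$ and $z'_j=b$, then the paths $(z,j)$ and $(z',j)$ make $c_z$ and $c_{z'}$ exclusive, by (S3). Hence $\rho_{\ell+2}\ge2^h$.

Now let a solution $x$ match a pattern of width less than $\ell$. The system is connected, so all values of $x$ have one ground $o$. For some position $i$, the pattern mentions no control $y_{z,i}$. By (S1), we may assume that $x$ gives the value $o$ to all these controls. The *description* of such a solution consists of its terminal values, its set of wire values, and its set of block vectors. The number of descriptions is bounded independently of $h$.

Choose uniformly among the descriptions of solutions of this form. Set the terminals accordingly, and give each wire and each block an independent uniform member of the corresponding set. The side constraints hold, because each pair of values involved already occurs in a side constraint of the described solution.

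Every path can now be completed. Repeat its initial value up to edge $i$, and its final value after edge $i$. Edge $i$ is satisfied by (S1), and the other edges by the side constraints. Complete each path uniformly and independently.

The given pattern involves fewer than $\ell$ blocks, fewer than $\ell$ wires and fewer than $\ell$ paths, where each path brings its block and wire with it. With probability $\Omega(1)$, we choose the description of $x$ and agree with $x$ on all of these. ∎

**Theorem 6.** *For every $k\ge1$ there are arbitrarily large repositories, documented only by acyclic optional dependencies with two alternatives, with the following property. Any $k$ hidden defects, dependencies and conflicts can be learned with $O(\log n)$ non-adaptive attempts, while $k+5$ of them require $\Omega(n/\log n)$ attempts, even for a randomized adaptive algorithm.*

*Proof.* Take $F=\{0,1\}$, $a=1$ and $b=0$. The relation $E(r,p,p')$ saying that $p$ needs $p'$ or $r$ is a switch. Its side constraints are vacuous, and the remaining dependencies are acyclic.

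Apply Lemma 7 with $\ell=k+3$ and add an unconstrained package, which at most doubles $\rho_{k+2}$. Lemmas 1 and 2(1) give the upper bound. Since $n=O(h2^h)$, Lemma 2(3) gives the lower bound. ∎

**Lemma 8.** *If $\Gamma$ has no cube polymorphism, then some switch on $F_\Gamma$ is preserved by all polymorphisms.*

*Proof.* Let $E$ consist of the triples
$$\big(g(b,a,a,b),\ g(a,a,b,b),\ g'(a,a,b,b)\big),$$
where $g,g'$ are 4-ary polymorphisms satisfying $g(x,y,y,u)=g'(x,y,y,u)$. Composition with a polymorphism preserves this identity, so all polymorphisms preserve $E$.

All three entries have ground $g(a,a,a,a)$. If $f$ and $f'$ have ground $o$, then $g=f(x_2,x_3)$ and $g'=f'(x_2,x_3)$ witness $(o,f,f')\in E$. This proves (S1). Taking $g=g'$ to be the first or the last projection proves (S2).

Suppose that $a=f_0,\dots,f_r=b$ violates (S3), and let $g_j,g'_j$ witness step $j$. The first entry of each triple is $b$, so
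$$g_j(x,y,y,x)=g'_j(x,y,y,x)=x.$$
The other entries give $g_j(x,x,u,u)=f_{j-1}(x,u)$ and $g'_j(x,x,u,u)=f_j(x,u)$. Thus the sequence $x_1,g_1,g'_1,\dots,g_r,g'_r,x_4$ satisfies the hypotheses of Fact 4. Then $\Gamma$ has a cube polymorphism, a contradiction. ∎

*Proof of Theorem 1(b).* Apply Lemma 7 to this switch with $\ell=3(k+w)+1$, and then apply Lemma 3. We obtain $\Gamma$-repositories with
$$n=O(h2^h),\qquad\rho_{k+w}=O(1),\qquad\rho_{q^2(\ell+2)}\ge2^h.$$
The last bound forces $n\to\infty$ as $h\to\infty$. Lemmas 1 and 2(1) give the $O(\log n)$ upper bound. Lemma 2(2) gives the lower bound with $k'=q^3(\ell+2)$. ∎

## 7 Related Work

The learning problem is due to Ben Basat, Goldstein and Segall [3]. Their chain has 2-dimension $n-1$, while an order with no known dependencies has 2-dimension $\Theta(\log n)$. Section 4 covers all orders between these extremes. General bounds on membership queries, such as those of Hegedüs [16], use a parameter of the whole hypothesis class. They do not say how that parameter changes with the number of faults.

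Our suites are known as constrained covering arrays or interaction samples. Earlier work treats their structure under forbidden pairs [11], the hardness of minimizing them [13, 22], and their computation in practice [13, 21]. Exclusive patterns serve as lower bounds in [21], and the use of higher-strength arrays to locate faults appears in [23]. We know of no earlier classification of when one strength polynomially bounds all higher ones.

Few subpowers were characterized by Berman et al. [4], whose free-algebra encoding underlies Section 5.1. The same condition governs efficient learnability of an entire conjunctive query, by Idziak et al. [18] and Chen and Valeriote [9]. There the learner receives examples or counterexamples, and hardness is conditional. Here it has only membership queries, and both sides are unconditional. Chen, Valeriote and Yoshida [10] classify a different problem, testing whether a given assignment is close to a solution.

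Several of our ingredients have algebraic precedents.

- The union of intersections in Theorem 3 is a form of Baker–Pixley interpolation [1].
- Lemma 5 rests on the classical decomposition of subdirect products of simple Mal'tsev algebras [8].
- Step 1 of Lemma 6 is the parallelogram argument of [20]. Kearnes, Kiss and Szendrei [19] used a related split into small projections and abelian behavior to generate full powers. We use the split to sample from an arbitrary subpower, with a success probability independent of its arity.
- The switch of Lemma 8 is a variant of the pentagon constructions in [6, 9].

## 8 Discussion

For every finite documentation language, we have determined whether testing at one fixed strength controls the cost of learning up to a polynomial. Table 2 summarizes the results.

| Documentation | Algorithm | Number of attempts | Theorem |
|---|---|---|---|
| Any dependency order, $D=\dim_2(P)$ | Deterministic | At least $D$ | 2 |
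| Any dependency order | Non-adaptive | $O(D^{\lfloor(k+2)^2/4\rfloor})$ | 3 |
| Some dependency orders | Randomized | $\Omega(D^{\lfloor k^2/4\rfloor})$ | 2 |
| $(\sigma+1)$-cube polymorphism, $w\ge\sigma\ge2$ | Deterministic | Between $\tau_\sigma$ and $O(\tau_\sigma^{O((k+w)^\sigma)})$ | 1(a) |
| Optional dependencies, some repositories | Any | $O(\log n)$ for $k$ faults, $\Omega(n/\log n)$ for $k+5$ | 6 |
| No cube polymorphism, some repositories | Any | $O(\log n)$ for $k$ faults, $\Omega(n/\log n)$ for $O(k+w)$ | 1(b) |

*Table 2. Bounds for Full Learning. The upper bounds also hold for Maximal Sub-repository.*

The results concern a fixed number of faults of bounded width, and the constant in Theorem 5 is very large. Algorithm 1 needs a low-strength suite as input. Finding a smallest one is NP-hard already for forbidden pairs [22].

Two quantitative questions remain. We do not know whether the factor $\rho_1^{qt}$ in Theorem 5 is necessary. We also do not have a constant-factor characterization of the cost for each individual dependency order.
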